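# Norm-Adaptive Minimax Regret for Zeroth-Order Optimisation over Cross-Polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines the dimensionality dependence of two-point bandit convex optimisation over cross-polytopes for a large family of Lipschitz conditions. Shao (2024) proved an expected regret of $\mathcal O(L_1\sqrt{dT})$ for losses that are $L_1$-Lipschitz w.r.t. $\|\cdot\|_1$. For losses that are 1-Lipschitz w.r.t. any symmetric 2-concave norm $\|\cdot\|$, we replace $L_1\sqrt d$ by $\|(1,2^{-1/2},\dots,d^{-1/2})\|$. One algorithm attains this bound for all such norms at once, without knowing the norm, its scale or the horizon. For every such norm, we prove a matching lower bound against adaptive adversaries when $T\ge d\log(ed)$. In particular, the factor $\sqrt{\log d}$ in the best known bounds for $\ell_q$-Lipschitz losses can be removed for each $1<q<2$, and it is necessary for $q=2$. We also determine the optimal dependence on the confidence level.

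## 1. Introduction

In optimisation with two-point feedback (Agarwal et al., 2010), a player learns about each loss function through only two of its values. We consider decision sets inside the cross-polytope $B_1(0,D)\subset\mathbb R^d$. For losses that are $L_1$-Lipschitz w.r.t. $\|\cdot\|_1$, the dimensionality dependence of the regret was reduced from $\sqrt d\log d$ (Shamir, 2017) to $\sqrt{d\log d}$ (Akhavan et al., 2022), and then to $\sqrt d$ (Shao, 2024, Theorem 1). The last step uses a symmetrised Tsallis entropy, following Audibert & Bubeck (2010). Janz et al. (2025) sharpened the lower bound of Duchi et al. (2015) to $\Omega(L_1D\sqrt{dT})$ for $T\ge d$. A better bound on the expected regret must therefore depend on more than $L_1$.

The known finer bounds all contain an extra logarithm. For losses that are $L_q$-Lipschitz w.r.t. $\|\cdot\|_q$ with $q\in[1,2]$, Akhavan et al. obtain $\mathcal O(L_qDd^{1/q-1/2}\sqrt{T\log d})$. Janz et al. prove a high-probability version for i.i.d. losses, together with a lower bound without the logarithm. In both upper bounds, $\log d$ is the range of a regulariser that is strongly convex w.r.t. $\|\cdot\|_1$. The guarantees of Shao and of Akhavan et al. are incomparable, and they come from different algorithms.

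We show that the regret is governed by the single vector
$$h=(1,2^{-1/2},\dots,d^{-1/2}).$$
If the losses are 1-Lipschitz w.r.t. an admissible norm $\|\cdot\|$ (Definition 1), our algorithm has expected regret $\mathcal O(D\|h\|\sqrt T)$. The algorithm does not depend on the norm, so it competes with the best admissible description of the losses. Since $\|h\|_1\le2\sqrt d$, this recovers Shao's bound. Under the same Lipschitz condition, it also gives
$$\mathcal O\Big(L_1D\sqrt{Ts\log(ed/s)}\Big),\qquad s=L_2^2/L_1^2\in[1,d],$$
where $L_2$ is the Euclidean Lipschitz constant. This is never worse than $\mathcal O(L_1D\sqrt{dT})$, and it is of smaller order whenever $s=o(d)$.

We also prove a matching lower bound for each admissible norm separately. At confidence $1-\delta$, the optimal dependence is $\|h\|+L_2\sqrt{\log(1/\delta)}$. Thus the dimension and the confidence contribute additively, whereas $\log d$ and $\log(1/\delta)$ multiply in the bound of Janz et al. Table 1 summarises the results in expectation.

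*Table 1. Expected regret divided by $D\sqrt T$, for $T\ge d\log(ed)$ and up to constants. Constants in the second row depend on $q$.*

| Lipschitz condition | Earlier upper bound | Earlier lower bound | Theorems 1 and 2 |
|---|---|---|---|
| $\ell_1$ | $L_1\sqrt d$ | $L_1\sqrt d$ | $L_1\sqrt d$ |
| $\ell_q$, $1<q<2$ | $L_qd^{1/q-1/2}\sqrt{\log d}$ | $L_qd^{1/q-1/2}$ | $L_qd^{1/q-1/2}$ |
| $\ell_2$ | $L_2\sqrt{\log d}$ | $L_2$ | $L_2\sqrt{\log d}$ |
| $\ell_1$ and $\ell_2$ | $L_1\min\{\sqrt d,\sqrt{s\log d}\}$ | $L_1\sqrt s$ | $L_1\sqrt{s\log(ed/s)}$ |
| any admissible norm | – | – | $\lVert h\rVert$ |

Our idea is to learn the shape of the regulariser. We divide the coordinates into $\mathcal O(\log\log d)$ blocks according to their current magnitude. Each block has a truncated entropy whose weight is adapted to the observed differences.

Several ingredients come from earlier work.

- The sign-based gradient estimator is a blockwise variant of the one of Akhavan et al. (2022). Letting exploration depend on the iterate follows Shao (2024).
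- Untruncated symmetric entropies appear in Ghai et al. (2020) and Shao & Albayrak (2023).
- Increasing a weight by the incurred stability term is the principle behind AdaHedge (de Rooij et al., 2014; Orabona & Pál, 2018). Gupta et al. (2026) learn mirror maps by aggregation under full information.
- For multi-armed bandits with $s$-sparse nonnegative losses, Kwon & Perchet (2016) obtain $\mathcal O(\sqrt{Ts\log(d/s)})$ by tuning the regulariser to $s$. See also Bubeck et al. (2018).
- Our lower bound uses the biweight density, as Janz et al. do. It adaptively switches off the advantage of a coordinate, a device also used by Bacchiocchi et al. (2026).

Section 2 describes the norms and their decomposition into scales. Section 3 presents the algorithm and its analysis, Section 4 gives the lower bound, and Section 5 concludes.

## 2. Preliminary

Throughout, $d\ge2$, $\log$ is the natural logarithm, and $c,C$ denote positive universal constants. The vector $g_S$ agrees with $g$ on $S$ and is zero elsewhere. We write $\mathbf 1$ for the all-ones vector and $\mathcal B_\phi$ for the Bregman divergence of $\phi$.

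A norm $N$ is *symmetric* if it is invariant under permutations and sign changes of the coordinates. We use three standard properties of such norms (Bhatia, 1997, Chapters II and IV).

- $N$ is monotone in the absolute values of the entries.
- Replacing some entries by their average does not increase $N$.
- (Ky Fan dominance.) Let $u,v\ge0$. If, for every $l$, the $l$ largest entries of $u$ sum to at most the $l$ largest entries of $v$, then $N(u)\le N(v)$.

**Definition 1.** *A norm $\|\cdot\|$ on $\mathbb R^d$ is admissible if its dual satisfies $\|g\|_*^2=N(g_1^2,\dots,g_d^2)$ for a symmetric norm $N$.*

These are the symmetric norms that are 2-concave with constant one. Multiples of admissible norms are admissible, so we absorb the Lipschitz constant into the norm. A function that is 1-Lipschitz w.r.t. $\|\cdot\|$ is Lipschitz w.r.t. $\|\cdot\|_1$ and $\|\cdot\|_2$ with the respective constants
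$$L_1:=\|e_1\|=N(e_1)^{-1/2},\qquad L_2:=\max_{\|g\|_*\le1}\|g\|_2=\sqrt{d/N(\mathbf 1)}.$$
The two identities follow from monotonicity and averaging. The vector $L_2\mathbf 1/\sqrt d$ has dual norm one, and $\|h\|_2^2\le\log(ed)$. Hence
$$L_1\le L_2\le\|h\|\le L_2\sqrt{\log(ed)}.\tag{1}$$

**Proposition 1.** *The following norms are admissible.*

*a) $\|\cdot\|_q$ for $q\in[1,2]$. Up to universal constants, $\|h\|_q$ equals $d^{1/q-1/2}\sqrt{\min\{(2-q)^{-1},\log(2d)\}}$.*

*b) The norm with dual $\max\{\|g\|_\infty/L_1,\|g\|_2/L_2\}$, where $s=L_2^2/L_1^2\in[1,d]$. For this norm, $\|h\|$ lies between $\frac12$ and $3$ times $L_1\sqrt{s\log(ed/s)}$.*

Both of our theorems use the same scales. Let $m$ be the largest power of two with $2m\le d$, and define
$$r_j=2^{2^j-1},\qquad J=\max\{j\ge0:r_j\le m\},\qquad m_j=m/r_j\quad(0\le j\le J).$$
Then the $m_j$ are integers, and
$$d+1\le4m\le2r_{J+1}=2^{2^{J+1}}.\tag{2}$$
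The next lemma assigns a weight to each scale. Property b) is used for the upper bound and property c) for the lower bound.

**Lemma 1.** *For every admissible norm, there are $w_0,\dots,w_J>0$ such that the following hold with $\Gamma=\sum_j2^jw_j$ and $b_j^*=2^jw_j^2$.*

*a) $\|h\|/5\le\Gamma\le4\|h\|$ and $2^{J/2}L_1\le\Gamma$.*

*b) If $\|g\|_*\le1$ and $S_0,\dots,S_J$ are disjoint sets with $|S_j|\le8m_j$, then*
$$\sum_j\frac{\|g_{S_j}\|_2^2}{w_j}\le8\Gamma,\qquad\sum_j2^{j/2}\|g_{S_j}\|_2\le\sqrt8\,\Gamma.$$

*c) If $u^0,\dots,u^J\in\mathbb R_+^d$ have disjoint supports, $\|u^j\|_1\le b_j^*$ and $\|u^j\|_\infty\le b_j^*/m_j$, then $N(\sum_ju^j)\le1$.*

## 3. Bandit Convex Optimisation

Let $\mathcal K\subseteq B_1(0,D)$ be nonempty, closed and convex. In round $t$, the player chooses $x_t\in\mathcal K$, and the adversary chooses a convex $f_t:\mathbb R^d\to\mathbb R$. The adversary may use the past and $x_t$, but not the randomness of the current queries. The player then submits two points of $\mathbb R^d$ simultaneously and observes $f_t$ at both. As in Akhavan et al. (2022) and Shao (2024), the queries may lie outside $\mathcal K$, and the regret
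$$R_T(x)=\sum_{t=1}^T\big(f_t(x_t)-f_t(x)\big)$$
is measured against an arbitrary fixed $x\in\mathcal K$. Replacing $f_t$ by $f_t(D\,\cdot)/D$, we assume $D=1$ in the algorithm and in all proofs.

**Exploration.** Let $\zeta$ have independent coordinates with density $e^{-|u|}/2$, and let $\zeta^S=\zeta-2\zeta_S$ be its reflection on a set $S$. Define
$$f_\gamma(x)=\mathbb E f(x+\gamma\zeta),\qquad y_S=\frac{f(x+\gamma\zeta)-f(x+\gamma\zeta^S)}{2\gamma}.$$
We perturb all coordinates but reflect only those in $S$. Consequently, different blocks estimate parts of the same smoothed gradient.

**Lemma 2.** *Let $f$ be convex and $L_1$-Lipschitz w.r.t. $\|\cdot\|_1$. Then $f_\gamma$ is convex and differentiable, and the following hold.*

*a) $0\le f_\gamma-f\le\gamma dL_1$ and $\mathbb E[y_S\operatorname{sgn}(\zeta)_S]=\nabla f_\gamma(x)_S$.*

*b) $\mathbb E y_S^2\le4\,\mathbb E\|\nabla f(x+\gamma\zeta)_S\|_2^2$.*

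*c) If $\|(\nabla f)_S\|_2\le\lambda$ almost everywhere, then $\mathbb E y_S^4\le20\lambda^2\,\mathbb E y_S^2$ and $(\mathbb E|y_S|^p)^{1/p}\le3p\lambda$ for all $p\ge1$.*

The algorithm uses the levels $j=k,\dots,J$. The default is $k=0$, and a larger $k$ serves only to optimise for a prescribed confidence level.

Put $z(u)=1+d|u|$. Given $x\in\mathcal K$, assign coordinate $i$ to the largest level $j\in\{k+1,\dots,J\}$ with $r_j\le z(x_i)$, or to level $k$ if there is none. Let $S_j(x)$ be the set of coordinates at level $j$. From $\sum_iz(x_i)\le2d$ and (2), we obtain
$$|S_j(x)|\le8m_j\quad(j>k),\qquad z(x_i)\le2r_{j+1}\quad(i\in S_j(x),\ j\ge k).\tag{3}$$
Level $j$ is explored with probability
$$\mu_j(x)=\frac{\nu_j}2+\frac{\sum_{i\in S_j(x)}z(x_i)}{2\sum_iz(x_i)},$$
where $\nu$ is the probability vector proportional to $2^{-(j-k)/5}+2^{-(J-j)/5}$. Since $2/(1-2^{-1/5})<16$, we have
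$$2\mu_j(x)\ge\nu_j\ge\tfrac1{16}\max\{2^{-(j-k)/5},2^{-(J-j)/5}\},\qquad\sum_{i\in S_j(x)}\frac{z(x_i)}d\le4\mu_j(x).\tag{4}$$

**Exploitation.** Level $j$ has the truncated symmetric entropy
$$\phi_j(x)=\sum_{i=1}^d\psi_j(x_i),\qquad\psi_j(u)=\int_0^{|u|}\log\min\{1+d\,v,\ 4r_{j+1}\}\,\mathrm dv,$$
which is convex and continuously differentiable. For $a\in\mathbb R$, $\mu\in(0,1]$ and $\alpha\ge0$, define
$$\eta(a,\mu,\alpha)=\begin{cases}4\mu a^2/\alpha,&\text{if }4|a|<\alpha,\\2|a|,&\text{otherwise.}\end{cases}$$
This function is nonincreasing in $\alpha$ and at most $2|a|$. It bounds the stability term of a mirror descent step.

**Lemma 3.** *For $x,x'\in\mathcal K$, we have $\mathcal B_{\phi_j}(x',x)\le12\cdot2^j$. If $g$ is supported on $S_j(x)$ and $\|g\|_\infty\le|a|$, then*
$$\langle g,x-x'\rangle-\alpha\mathcal B_{\phi_j}(x',x)\le\eta(a,\mu_j(x),\alpha).$$

**Algorithm 1** Multi-Scale Mirror Descent

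Input: $k\in\{0,\dots,J\}$ and $x_1\in\mathcal K$. Set $\alpha_{1,j}=0$ for $j=k,\dots,J$. For $t=1,2,\dots$:

1. Set $S_{t,j}=S_j(x_t)$, $\mu_{t,j}=\mu_j(x_t)$, and choose $0<\gamma_t\le1/(d\sqrt t)$.
2. Draw $j_t\sim\mu_t$ and, independently, $\zeta_t$. Write $S=S_{t,j_t}$.
3. Query two points and set
$$a_t=\frac{f_t(x_t+\gamma_t\zeta_t)-f_t(x_t+\gamma_t\zeta_t^S)}{2\gamma_t\mu_{t,j_t}},\qquad g_t=a_t\operatorname{sgn}(\zeta_t)_S.$$
4. Let $x_{t+1}$ minimise $\langle g_t,x\rangle+\sum_j\alpha_{t,j}\mathcal B_{\phi_j}(x,x_t)$ over $\mathcal K$. Break ties by the smallest Euclidean norm.
5. Set $\alpha_{t+1,j_t}=\alpha_{t,j_t}+2^{-j_t}\eta(a_t,\mu_{t,j_t},\alpha_{t,j_t})$, and leave the other weights unchanged.

On every sample path, the learned weights compete with all fixed weights.

**Lemma 4.** *For all $\bar\alpha_k,\dots,\bar\alpha_J>0$ and $x\in\mathcal K$, Algorithm 1 satisfies*
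$$\sum_{t=1}^T\langle g_t,x_t-x\rangle\le20\sum_{j=k}^J2^j\bar\alpha_j+13\sum_{t=1}^T\bar\eta_t,\qquad\bar\eta_t:=\eta(a_t,\mu_{t,j_t},\bar\alpha_{j_t}).$$

We may therefore use the norm-dependent weights of Lemma 1 in the analysis, although the algorithm does not know them.

**Theorem 1.** *Let $\|\cdot\|$ be admissible, and let every $f_t$ be convex and 1-Lipschitz w.r.t. $\|\cdot\|$. For all $T\ge1$, $x\in\mathcal K$ and $\delta\in(0,1)$, Algorithm 1 has the following guarantees.*

*a) With $k=0$,*
$$\mathbb E R_T(x)\le CD\|h\|\sqrt T,$$
*and $R_T(x)\le CD\|h\|\sqrt{T\log(e/\delta)}$ with probability at least $1-\delta$.*

*b) With $k=\min\{J,\lfloor\log_2\log(e/\delta)\rfloor\}$, with probability at least $1-\delta$,*
$$R_T(x)\le CD\sqrt T\Big(\|h\|+L_2\sqrt{\log(1/\delta)}\Big).$$

*Proof.* Put $W=\Gamma+2^{k/2}L_2$. We show that, for every $k$, with probability at least $1-\delta$,
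$$R_T(x)\le CW\sqrt T\Big(1+\sqrt{2^{-k}\log(1/\delta)}\Big).\tag{5}$$
The bound $R_T(x)\le2L_1T$ always holds. It implies (5) when $T\le2^J$, by Lemma 1a), and when $T\le\log(1/\delta)$, by (1). We therefore assume that $T$ exceeds both quantities.

Let $\mathbb E_t$ denote expectation conditional on the past, $x_t$ and $f_t$. Lemma 2a) gives $\mathbb E_tg_t=\nabla(f_t)_{\gamma_t}(x_t)$. By convexity and the choice of $\gamma_t$,
$$R_T(x)\le2L_1\sqrt T+\sum_{t=1}^T\langle\mathbb E_tg_t,x_t-x\rangle.\tag{6}$$

Choose
$$\bar\alpha_j=\sqrt T\,(w_j+2^{-j}\nu_jW),\qquad\lambda_j=\sqrt8\,2^{-j/2}W,$$
so that $\sum_j2^j\bar\alpha_j\le2W\sqrt T$. Let $\|g\|_*\le1$. By (3), Lemma 1b) applies to the blocks with $j>k$. For the remaining block, we use $\|g\|_2\le L_2\le2^{-k/2}W$ and $\nu_k\ge1/16$. Together, these give
$$\|g_{S_{t,j}}\|_2\le\lambda_j,\qquad\sum_{j=k}^J\frac{\|g_{S_{t,j}}\|_2^2}{\bar\alpha_j}\le\frac{8\Gamma+16W}{\sqrt T}\le\frac{24W}{\sqrt T}.\tag{7}$$
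Every gradient of $f_t$ has dual norm at most one, and so satisfies (7).

We first bound the mean of $\bar\eta_t$. Let $y_{t,j}$ be the difference quotient for block $S_{t,j}$, so that $a_t=y_{t,j_t}/\mu_{t,j_t}$. For $\alpha>0$, the definition of $\eta$ implies
$$\eta(a,\mu,\alpha)\le\frac{4\mu a^2}\alpha+\frac{128a^4}{\alpha^3}.$$
Averaging over $j_t$ and applying Lemma 2c), we obtain
$$\mathbb E_t\bar\eta_t\le\sum_{j=k}^J\frac{\mathbb E_ty_{t,j}^2}{\bar\alpha_j}\Big(4+\frac{2560\lambda_j^2}{\mu_{t,j}^3\bar\alpha_j^2}\Big).$$
The bracket is bounded by a universal constant, because (4) and $T\ge2^J$ give
$$\frac{\lambda_j^2}{\mu_{t,j}^3\bar\alpha_j^2}\le\frac{64\cdot2^j}{\nu_j^5T}\le64\cdot16^5\,\frac{2^J}T\le64\cdot16^5.$$
Lemma 2b) and (7) now yield
$$\mathbb E_t\bar\eta_t\le CW/\sqrt T.\tag{8}$$

Next, define $X_t=13\bar\eta_t-\langle g_t,x_t-x\rangle$. Lemma 4 gives $\sum_tX_t\ge-40W\sqrt T$. Combining this with (8), we have
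$$\sum_t\langle\mathbb E_tg_t,x_t-x\rangle=13\sum_t\mathbb E_t\bar\eta_t-\sum_t\mathbb E_tX_t\le CW\sqrt T+\sum_t(X_t-\mathbb E_tX_t).\tag{9}$$

It remains to bound the martingale. We have $|X_t|\le28|a_t|$. By Lemma 2c) and (4),
$$(\mathbb E_t|a_t|^p)^{1/p}\le\max_j\frac{3p\lambda_j}{\mu_{t,j}}\le96\sqrt8\,pW\max_{j\ge k}2^{-j/2+(j-k)/5}=96\sqrt8\,pW2^{-k/2}.$$
Thus $\mathbb E_t|X_t-\mathbb E_tX_t|^p\le(pB)^p$ with $B=CW2^{-k/2}$. Since $p^p\le e^pp!$, every $0\le\beta\le1/(2eB)$ satisfies
$$\mathbb E_te^{\beta(X_t-\mathbb E_tX_t)}\le1+\sum_{p\ge2}(e\beta B)^p\le e^{2e^2\beta^2B^2}.$$
Take $\beta=\sqrt{\log(1/\delta)/T}/(2eB)$. Markov's inequality gives
$$\sum_t(X_t-\mathbb E_tX_t)\le3eB\sqrt{T\log(1/\delta)}$$
with probability at least $1-\delta$. Together with (6) and (9), this proves (5).

For $k=0$, we have $W\le5\|h\|$. This gives the tail bound in a), and integrating it gives the bound in expectation.

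For b), note that $2^k\le\log(e/\delta)$. If also $\log(e/\delta)<2^{k+1}$, the last factor in (5) is bounded, and the claim follows from (1). Otherwise $k=J$. Then (1) and (2) give $W\le C2^{J/2}L_2$, so (5) is at most $CL_2\sqrt{T\log(e/\delta)}$. The claim again follows from (1). □

## 4. Lower Bound

We now show that Theorem 1 cannot be improved for any admissible norm, even by a player who knows the norm. Let $\rho(u)=\frac{15}{16}(1-u^2)^2$ on $[-1,1]$. This density has mean zero and variance $1/7$. The next lemma limits what two exact linear measurements reveal about all coordinates together.

**Lemma 5.** *Let $\xi\sim\rho^{\otimes d}$, $a,a'\in\mathbb R^d$ and $Y=(\langle a,\xi\rangle,\langle a',\xi\rangle)$. Then $\mathbb E\|\mathbb E[\xi\mid Y]\|_2^2\le1$.*

**Theorem 2.** *There are universal constants $c>0$ and $d_0$ with the following property. Let $d\ge d_0$, let $\|\cdot\|$ be admissible, and let $\mathcal K=B_1(0,D)$. For every player, each statement below holds for some fixed vertex $x$ and some adversary whose losses are linear and 1-Lipschitz w.r.t. $\|\cdot\|$.*

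*a) Given $T\ge1$,*
$$\mathbb E R_T(x)\ge cD\min\{\|h\|\sqrt T,\ L_2T/\sqrt d\}.$$
*The minimum equals $\|h\|\sqrt T$ when $T\ge d\log(ed)$.*

*b) Given $0<\delta\le c$ and $T\ge d\log(d/\delta)$, with probability greater than $\delta$,*
$$R_T(x)\ge cD\sqrt T\Big(\|h\|+L_2\sqrt{\log(1/\delta)}\Big).$$

The complete proof is in Appendix A.7. The adversary hides a favourable coordinate in one of about $\sqrt d$ groups. It gives each coordinate a noise variance that follows the posterior probability of that coordinate. The groups move through the levels on staggered schedules. As a result, each level occupies only its allowed share of the norm in every round, while each group receives the information budget of many levels over time. Centring the signal within each group keeps the identity of the favourable group completely hidden.

## 5. Conclusion

For every symmetric 2-concave Lipschitz norm, the minimax regret over the cross-polytope is $\Theta(D\|h\|\sqrt T)$ when $d\ge d_0$ and $T\ge d\log(ed)$. One algorithm attains this rate for all such norms. Given a confidence level, it also attains the optimal high-probability rate.

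The results have limitations. The constants are large and have not been optimised. The lower bound $\|h\|\sqrt T$ uses an adaptive adversary, and we do not claim it for oblivious losses. The upper bound holds at every horizon, but we have not shown that it is tight at short horizons for every norm. Finally, $\ell_q$ with $q>2$ is not admissible, and there our upper bound applies only through the Euclidean Lipschitz constant.

## A. Missing Proofs

### A.1. Proof of Proposition 1

For a), let $q^*\ge2$ be the conjugate exponent and take $N=\|\cdot\|_{q^*/2}$. Put $\tau=\min\{(2-q)^{-1},\log(2d)\}\ge1$. Comparison with $\int_1^{2d}u^{-q/2}\,\mathrm du$ shows that $\sum_{i\le d}i^{-q/2}$ is of order $d^{1-q/2}\tau$. The claim follows because $1\le\tau^{1/q-1/2}\le\tau^{1/(2\tau)}\le2$.

For b), take $N(u)=\max\{\|u\|_\infty/L_1^2,\|u\|_1/L_2^2\}$. Scale so that $L_1=1$, and put $H=\log(ed/s)$. If $\|g\|_\infty\le1$ and $\|g\|_2^2\le s$, splitting the sum at $s$ gives $\langle g,h\rangle\le2\sqrt s+\sqrt{sH}$.

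Conversely, comparison with $\int_0^d\mathrm du/\max\{u,s\}=H$ gives $H/2\le\sum_i1/\max\{i,s\}\le H$. Hence $g_i=\sqrt{s/(H\max\{i,s\})}$ satisfies $\|g\|_*\le1$ and $\langle g,h\rangle\ge\sqrt{sH}/2$. □

### A.2. Proof of Lemma 1

The sets $I_j=\{m_j+1,\dots,2m_j\}$ are disjoint subsets of $\{1,\dots,d\}$. Define the compact convex set
$$\mathcal E=\Big\{b\in\mathbb R_+^{J+1}:N\Big(\sum_j\frac{b_j}{m_j}\mathbf 1_{I_j}\Big)\le1\Big\},$$
and let $b^*$ maximise $\sum_j\sqrt{2^jb_j}$ over $\mathcal E$. All entries of $b^*$ are positive. Otherwise, moving a fraction $\epsilon$ towards a strictly positive point of $\mathcal E$ would gain order $\sqrt\epsilon$ and lose only $\mathcal O(\epsilon)$.

Set $w_j=\sqrt{2^{-j}b_j^*}$. The maximum then equals $\Gamma$. Optimality and the first-order condition give
$$\sum_j\sqrt{2^jb_j}\le\Gamma,\qquad\sum_j\frac{b_j}{w_j}\le\sum_j\frac{b_j^*}{w_j}=\Gamma\qquad(b\in\mathcal E).\tag{10}$$

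To prove b), start from the vector $(g_i^2)_i$. Keep the $m_j$ largest entries in each $S_j$, or all of them if there are fewer, and set all other entries to zero. This retains at least one eighth of each $\|g_{S_j}\|_2^2$. Permute the retained entries into $I_j$ and average within each $I_j$. None of these operations increases $N$. Thus $(\|g_{S_j}\|_2^2/8)_j\in\mathcal E$, and (10) applies.

To prove c), note that any $l_j$ entries of $u^j$ sum to at most $\min\{l_j,m_j\}b_j^*/m_j$. Hence any $l$ entries of $\sum_ju^j$ sum to at most the $l$ largest entries of $\sum_jb_j^*\mathbf 1_{I_j}/m_j$. Ky Fan dominance gives the claim.

For a), the triangle inequality gives $(0,\dots,0,L_1^2)\in\mathcal E$, so $\Gamma\ge2^{J/2}L_1$.

Next, set $m_{J+1}=0$, let $P_j$ be the integers in $(m_{j+1},m_j]$, and add the integers in $(m_0,d]$ to $P_0$. These sets partition the coordinates and satisfy $|P_j|\le4m_j$. Moreover, $\sum_{i\in P_j}1/i\le3\cdot2^j$. Indeed, if $J\ge1$, this sum is at most $\log8$ for $j=0$, at most $2^j\log2$ for $0<j<J$, and at most $1+2^J\log2$ for $j=J$. If $J=0$, then $d\le3$. By the Cauchy–Schwarz inequality and b), every $g$ with $\|g\|_*\le1$ satisfies
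$$\langle g,h\rangle\le\sum_j\sqrt{3\cdot2^j}\,\|g_{P_j}\|_2\le\sqrt{24}\,\Gamma.$$
Hence $\|h\|\le5\Gamma$.

Finally, let $Q_0$ be the integers in $[m_0,2m_0)$, and let $Q_j$ be those in $[m_j,m_{j-1})$ for $j\ge1$. Each $Q_j$ consists of $\max\{1,2^{j-1}\}$ dyadic intervals, so $2^j/4\le\sum_{i\in Q_j}1/i\le2^j$. Put $g_i=w_j/\sqrt i$ on $Q_j$ and $g_i=0$ elsewhere. Then c) gives $\|g\|_*\le1$, and therefore $\|h\|\ge\langle g,h\rangle\ge\Gamma/4$. □

### A.3. Proof of Lemma 2

Convexity is preserved by averaging. Differentiability follows from Rademacher's theorem and dominated convergence. Jensen's inequality and $\mathbb E\|\zeta\|_1=d$ give the approximation bounds in a).

Integration by parts gives $\mathbb E[F(\zeta)\operatorname{sgn}\zeta_i]=\mathbb E\,\partial_iF(\zeta)$ for Lipschitz $F$. Since $\zeta^S$ and $\zeta$ have the same law, every $i\in S$ satisfies
$$\mathbb E[y_S\operatorname{sgn}\zeta_i]=\gamma^{-1}\mathbb E[f(x+\gamma\zeta)\operatorname{sgn}\zeta_i]=\partial_if_\gamma(x).$$

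For b) and c), we use the Poincaré inequality for the product Laplace measure: $\operatorname{Var}F\le4\,\mathbb E\|\nabla F\|_2^2$ for locally Lipschitz, square-integrable $F$ (Bobkov & Ledoux, 1997).

Condition on the coordinates outside $S$. Then $y=y_S$ is odd in $\zeta_S$, so it has mean zero. Its gradient in $\zeta_S$ is
$$\tfrac12\big(\nabla f(x+\gamma\zeta)+\nabla f(x+\gamma\zeta^S)\big)_S.$$
Applying the Poincaré inequality, using convexity of the squared norm and removing the conditioning proves b).

Under the assumption of c), and still conditionally, we have $\mathbb E y^2\le4\lambda^2$. Applying the inequality to $y^l$ gives
$$\mathbb E y^{2l}\le(\mathbb E y^l)^2+4l^2\lambda^2\,\mathbb E y^{2l-2}.$$
The case $l=2$ gives $\mathbb E y^4\le20\lambda^2\mathbb E y^2$. In general, monotonicity of $L^p$ norms yields $\|y\|_{L^{2l}}^2\le\|y\|_{L^l}^2+4l^2\lambda^2$. By induction, $\|y\|_{L^{2l}}^2\le\frac{16}3l^2\lambda^2$ when $l$ is a power of two. Choosing $l\le p\le2l$ gives $\|y\|_{L^p}\le3p\lambda$. Both bounds persist after removing the conditioning. □

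### A.4. Proof of Lemma 3

We have $|\psi_j'|\le\log(4r_{j+1})\le3\cdot2^j$. Therefore
$$\mathcal B_{\phi_j}(x',x)\le\langle\nabla\phi_j(x')-\nabla\phi_j(x),x'-x\rangle\le12\cdot2^j.$$

The left-hand side of the second claim is always at most $2|a|$, so assume $4|a|<\alpha$. Fix $i\in S_j(x)$ and put $\tau=z(x_i)/d$. On the interval $|u-x_i|\le\tau/2$, (3) gives $z(u)\le\frac32z(x_i)\le3r_{j+1}$. Hence $\psi_j''(u)=d/z(u)\ge1/(2\tau)$ there.

At either endpoint of this interval, $\psi_j'$ differs from $\psi_j'(x_i)$ by at least $1/4$. Since $|g_i|<\alpha/4$, the concave function $u\mapsto g_i(x_i-u)-\alpha\mathcal B_{\psi_j}(u,x_i)$ attains its maximum inside the interval. This maximum is at most
$$\max_{v\ge0}\Big(|a|v-\frac{\alpha v^2}{4\tau}\Big)=\frac{a^2\tau}\alpha.$$
Coordinates outside $S_j(x)$ contribute nonpositive terms. Summing over $i$ and using (4) proves the claim. □

### A.5. Proof of Lemma 4

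Write $\Phi_t=\sum_j\alpha_{t,j}\phi_j$ and $\eta_t=\eta(a_t,\mu_{t,j_t},\alpha_{t,j_t})$. The optimality condition for $x_{t+1}$ gives
$$\langle g_t,x_t-x\rangle\le\mathcal B_{\Phi_t}(x,x_t)-\mathcal B_{\Phi_t}(x,x_{t+1})+\big[\langle g_t,x_t-x_{t+1}\rangle-\mathcal B_{\Phi_t}(x_{t+1},x_t)\big].$$
By Lemma 3, the bracket is at most $\eta_t$. The weights start at zero and are nondecreasing. Summation by parts, Lemma 3 and step 5 therefore give
$$\sum_t\langle g_t,x_t-x\rangle\le12\sum_j2^j\alpha_{T,j}+\sum_t\eta_t\le13\sum_t\eta_t.$$

Fix $j$ and divide the rounds with $j_t=j$ into three classes.

- Rounds with $\alpha_{t+1,j}\le\bar\alpha_j$ contribute at most $2^j\bar\alpha_j$ to $\sum_t\eta_t$, by telescoping.
- Rounds with $\alpha_{t,j}>\bar\alpha_j$ have $\eta_t\le\bar\eta_t$, by monotonicity.
- At most one round has $\alpha_{t,j}\le\bar\alpha_j<\alpha_{t+1,j}$. In this round, $\eta_t\le2|a_t|\le\bar\alpha_j/2+\bar\eta_t$, because either $4|a_t|<\bar\alpha_j$ or $\bar\eta_t=2|a_t|$.

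Thus $\sum_t\eta_t\le\frac32\sum_j2^j\bar\alpha_j+\sum_t\bar\eta_t$, which proves the lemma. □

### A.6. Proof of Lemma 5

Let $P$ be the orthogonal projection onto the span of $a$ and $a'$. Conditioning on $Y$ is the same as conditioning on $P\xi$. Put $\chi(u)=-\rho'(u)/\rho(u)=4u/(1-u^2)$. Then $\mathbb E\chi(\xi_i)=0$ and $\mathbb E\chi(\xi_i)^2=10$.

Let $F(\xi)$ be a smooth function of $P\xi$, so that $\partial_iF=\sum_lP_{il}\partial_lF$. We have $((1-u^2)\rho)'=-6u\rho$ and $\rho(\pm1)=0$. Integrating by parts twice gives
$$\mathbb E[\xi_iF]=\tfrac16\mathbb E[(1-\xi_i^2)\partial_iF]=\tfrac16\sum_lP_{il}\,\mathbb E[(1-\xi_i^2)\partial_lF]=\mathbb E[Z_iF],$$
where
$$Z_i=P_{ii}\xi_i+\tfrac16(1-\xi_i^2)\sum_{l\ne i}P_{il}\chi(\xi_l).$$
Hence $\mathbb E[\xi_i\mid Y]=\mathbb E[Z_i\mid Y]$. The summands of $Z_i$ are centred and uncorrelated, so
$$\mathbb E Z_i^2\le\tfrac17P_{ii}^2+\tfrac{10}{36}\sum_{l\ne i}P_{il}^2\le\tfrac13P_{ii}.$$
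Jensen's inequality and $\operatorname{tr}P\le2$ complete the proof. □

### A.7. Proof of Theorem 2

Let $H_t$ be the transcript of actions, queries and answers before round $t$. A randomised player is described by the conditional law of its action and queries given $H_t$. Our adversaries depend on these laws, but they observe only $H_t$.

Put
$$\bar T=\max\{T,\ d\|h\|^2/L_2^2\}\ge d,\qquad\Delta=\frac{\Gamma}{400\sqrt{\bar T}},\qquad n=\lfloor\sqrt d\rfloor.$$
Take $d_0$ large enough that $n^2\ge d/2\ge m$ and $n\ge16d^{1/4}$. Fix disjoint groups $G_1,\dots,G_n$ of $n$ coordinates each.

**The schedule.** Let $\theta_j=2^jw_j/\Gamma$, so that $\sum_j\theta_j=1$ and $\theta_j\Gamma w_j=b_j^*$. Keep only the levels with $\theta_j\ge r_j^{-1/4}/6$. Since $\sum_{j\ge0}r_j^{-1/4}<3$, the kept levels have total weight at least $1/2$. Each of them satisfies $\bar T\theta_j\ge n\theta_j\ge1$.

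Split $[0,1)$ into consecutive half-open intervals, one for each kept level in increasing order, with lengths proportional to $\theta_j$. The interval of level $j$ has length at most $2\theta_j$. In round $t$, group $G_\kappa$ is at the level whose interval contains
$$\frac{\kappa-1}{2n}+\frac{t-1}{2\bar T}.$$
The level of a group never decreases. Counting grid points gives two further properties.

- (S1) In each round, at most $4n\theta_j+1\le5n\theta_j$ groups are at level $j$.
- (S2) Each group spends at most $4\bar T\theta_j+1\le5\bar T\theta_j$ rounds at level $j$.

**The losses.** We recursively define positive functions $p_{t,i}$ of $H_t$ that sum to one in each group, starting from $p_{1,i}=1/n$. We drop the index $t$ within a round.

A coordinate $i$ in a group at level $j$ is *light* if $np_i\le8r_j^{1/4}$. In that case $p_i\le1/2$. Set $u_i=\Gamma w_jp_i/n$ for light coordinates and $u_i=0$ for all others. Define
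$$\sigma_i^2=\frac{u_i}{96}+\frac{L_2^2}{2d},\qquad f_t(x)=-\sum_{i=1}^d\sigma_i\xi_ix_i,\qquad\xi\in[-1,1]^d.$$

By (S1), the part of $u$ at level $j$ has $\ell_1$ norm at most $5\theta_j\Gamma w_j=5b_j^*$. Since $r_j^{1/4}\le6\theta_jr_j$, its entries are at most
$$\frac{8\Gamma w_jr_j^{1/4}}{n^2}\le\frac{48\,\theta_j\Gamma w_jr_j}m=\frac{48b_j^*}{m_j}.$$
Lemma 1c) gives $N(u)\le48$, and hence $N(\sigma_1^2,\dots,\sigma_d^2)\le1$. Thus every $f_t$ is 1-Lipschitz w.r.t. $\|\cdot\|$.

**The adversaries.** Under the reference law $\mathbb P_0$, each round uses a fresh $\xi\sim\rho^{\otimes d}$. Define
$$M_i=\mathbb E_0[\xi_i\mid H_{t+1}]\in[-1,1],\qquad v_i=\mathbb E_0[M_i^2\mid H_t].$$
Then $\mathbb E_0[M_i\mid H_t]=0$. Lemma 5, applied conditionally on $H_t$ and the player's choices, gives $\sum_iv_i\le1$.

Call $i$ *active* if it is light and $v_i\le4p_i/n$. Set $\epsilon_i=\Delta/\sigma_i$ for active coordinates and $\epsilon_i=0$ otherwise. These quantities depend only on $H_t$, and
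$$\epsilon_i\le\Delta\sqrt{2d}/L_2\le\sqrt2/100.$$

For $i\in G_\kappa$, adversary $i$ draws $\xi$ with density
$$1+\epsilon_i\xi_i-\sum_{l\in G_\kappa}p_l\epsilon_l\xi_l$$
relative to $\rho^{\otimes d}$. Denote the resulting law of the game by $\mathbb P_i$. We complete the recursion by setting
$$p_{t+1,i}=p_i(1+U_i),\qquad U_i=\epsilon_iM_i-\sum_{l\in G_\kappa}p_l\epsilon_lM_l.$$
This preserves positivity and the sum in each group.

Given $H_t$ and the player's choices, the likelihood ratio of the answers under $\mathbb P_i$ and $\mathbb P_0$ is the conditional expectation of the density above given those answers, namely $1+U_i$. By induction,
$$\frac{\mathrm d\mathbb P_i}{\mathrm d\mathbb P_0}=np_{t,i}\quad\text{on the }\sigma\text{-algebra generated by }(H_t,x_t).\tag{11}$$

**Bounding the active mass.** Fix a group and let $K_t=\sum_{i\in G_\kappa}p_{t,i}\log(np_{t,i})$, so that $K_1=0$. Suppose the group is at level $j$ in round $t$. We use three facts: $\mathbb E_0[U_i\mid H_t]=0$, $(1+U)\log(1+U)\le U+U^2$, and $\sum_ip_iU_i^2\le\sum_ip_i\epsilon_i^2M_i^2$ within the group. They give
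$$\mathbb E_0[K_{t+1}\mid H_t]-K_t\le\sum_{i\in G_\kappa}p_i\epsilon_i^2v_i\le\frac{384\Delta^2}{\Gamma w_j}.$$
The last step holds because active coordinates have $\epsilon_i^2\le96\Delta^2n/(\Gamma w_jp_i)$ and $v_i\le4p_i/n$.

Up to round $t$, the group has visited only levels $l\le j$. By (S2),
$$\mathbb E_0K_t\le\sum_{l\le j}5\bar T\theta_l\,\frac{384\Delta^2}{\Gamma w_l}\le3840\cdot2^j\,\frac{\bar T\Delta^2}{\Gamma^2}\le\frac{2^j}{32}.$$

Let $\omega$ be the total $p$-mass of the coordinates in this group that are not light. Since $y\log y\ge-1/e$, we have $K_t\ge\omega\log(8r_j^{1/4})-1/e$. Consequently,
$$\mathbb E_0\omega\le\frac{2^j/32+1/e}{(2^j+11)(\log2)/4}\le\frac14.$$
Over all groups, the weights $p_i/n$ sum to one. The coordinates with $v_i>4p_i/n$ carry at most $1/4$ of this weight, because $\sum_iv_i\le1$. Therefore, in every round,
$$\mathbb E_0\sum_{i\text{ active}}\frac{p_i}n\ge\frac12.\tag{12}$$

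**Proof of a).** For $i\in G_\kappa$,
$$\mathbb E_i[\sigma_l\xi_l\mid H_t,x_t]=\begin{cases}\frac\Delta7\big(\mathbb 1\{l=i\}-p_l\big),&\text{if }l\in G_\kappa\text{ is active},\\0,&\text{otherwise.}\end{cases}\tag{13}$$
The $p_i$-weighted sum of (13) over $i\in G_\kappa$ is zero. By (11), the average of $\mathbb E_if_t(x_t)$ over the $n^2$ adversaries is therefore zero. Using (11)–(13) for the comparator gives
$$\frac1{n^2}\sum_i\mathbb E_i[f_t(x_t)-f_t(e_i)]=\frac\Delta7\,\mathbb E_0\sum_{i\text{ active}}\frac{p_i}n(1-p_i)\ge\frac\Delta{28}.$$
Summing over $t$, we find an $i$ with $\mathbb E_iR_T(e_i)\ge T\Delta/28$. Lemma 1a) and the definition of $\bar T$ prove the lower bound. The statement about the minimum follows from (1).

**Proof of b).** We obtain the two terms separately and then use the adversary for the larger one.

For $\delta\le1/e$, the condition on $T$ and (1) imply $\bar T=T$. Consider the adversary found in a). The regret of each round is bounded in absolute value by $2L_1$. By (13), its conditional mean is bounded in absolute value by $2\Delta/7$. Thus $R=R_T(e_i)$ satisfies
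$$\mathbb E_iR^2\le2(2T\Delta/7)^2+8L_1^2T\le C\Gamma^2T.$$
The Cauchy–Schwarz inequality gives
$$\mathbb P_i\big(R\ge\tfrac12\mathbb E_iR\big)\ge\frac{(\mathbb E_iR)^2}{4\,\mathbb E_iR^2}\ge c_1$$
for a universal $c_1>0$. This yields the term $\|h\|\sqrt T$ whenever $\delta<c_1$.

For the second term, put $\sigma=L_2/\sqrt d$ and use the 1-Lipschitz losses $f_t(x)=-\sigma\langle\xi_t,x\rangle$. Under $\mathbb Q_0$, let the $\xi_t$ be i.i.d. with law $\rho^{\otimes d}$, and define $M_{t,i}=\mathbb E_{\mathbb Q_0}[\xi_{t,i}\mid H_{t+1}]$. By Lemma 5, some $i$ satisfies $\sum_t\mathbb E_{\mathbb Q_0}M_{t,i}^2\le T/d$. Choose $\varsigma\in\{-1,1\}$ such that the event $A=\{\varsigma\sum_tx_{t,i}\le0\}$ has $\mathbb Q_0(A)\ge1/2$.

Let $\epsilon=\frac14\sqrt{d\log(1/\delta)/T}\le\frac14$. Under $\mathbb Q_1$, draw the $\xi_t$ independently with density $1+\varsigma\epsilon\xi_{t,i}$ relative to $\rho^{\otimes d}$. Since $-\log(1+u)\le-u+u^2$ for $|u|\le1/2$, the laws of the transcript satisfy
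$$\mathrm{KL}(\mathbb Q_0\|\mathbb Q_1)=-\sum_t\mathbb E_{\mathbb Q_0}\log(1+\varsigma\epsilon M_{t,i})\le\frac{\epsilon^2T}d=\frac{\log(1/\delta)}{16}.$$
By data processing, this divergence is at least $\mathbb Q_0(A)\log(1/\mathbb Q_1(A))-\log2$. Hence $\mathbb Q_1(A)\ge\delta^{1/8}/4$.

Under $\mathbb Q_1$, the regret of round $t$ against $\varsigma e_i$ lies in $[-2\sigma,2\sigma]$ and has conditional mean $\sigma\epsilon(1-\varsigma x_{t,i})/7$. On $A$, these means sum to at least $\sigma\epsilon T/7$. By the Azuma–Hoeffding inequality, the regret falls more than $\sigma\epsilon T/14$ below the sum of its conditional means with probability at most
$$\exp(-\epsilon^2T/1568)=\delta^{d/25088}\le\delta,$$
provided $d_0\ge25088$. Therefore
$$R_T(\varsigma e_i)\ge\frac{\sigma\epsilon T}{14}=\frac{L_2\sqrt{T\log(1/\delta)}}{56}$$
with probability at least $\delta^{1/8}/4-\delta$. This exceeds $\delta$ once $\delta$ is below a universal constant. □
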